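# Geometric Compression of Dual Mixtures for Impact-Based Fair Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Recommender systems on two-sided platforms randomize their rankings to share clicks and revenue fairly among item providers. Recent work serves such a policy as a mixture of item-indexed dual vectors. An exact mixture can need as many components as there are items, and the error guarantee for subsampling $S$ components decays only as $S^{-1/2}$ per item. We ask how much each additional dual vector is worth when the components are chosen well. The answer is governed by the largest number $b$ of items that tie for a single user under the optimal dual vector. We prove that $S\ge b$ dual vectors give every item at least a $1-(1-1/b)^{S-b}$ fraction of its optimal impact, whatever the numbers of users and items. This loss is worst-case optimal up to an absolute constant, so $\Theta(b\log(1/\varepsilon))$ components are necessary and sufficient for loss $\varepsilon$. We then allow arbitrary ties and characterize the exposure curves that still admit catalog-independent support. For untruncated DCG exposure, one dual vector retains $5/8$ of every item's optimal impact, and $\mathcal O(\log^3(1/\varepsilon))$ vectors retain a $1-\varepsilon$ fraction in every market.

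## 1 Introduction

On an online marketplace, the position of an item in users' rankings determines much of its provider's income. A fair platform may have to share a valuable position among several items, which requires a stochastic policy. When that policy is compressed for deployment, each provider has an interest in what the compression costs it individually.

Prior research has established both the objective and a convenient serving format. Singh and Joachims [14] formulated fairness of exposure over stochastic rankings, and Saito and Joachims [12] proposed maximizing the Nash social welfare of item impacts. For one query with $n$ items, Kletti et al. [6] realize any feasible exposure vector with $n$ rankings. Uehara et al. [15] proved a tight support bound of $n$ for policies coupled across users. They also proposed storing a mixture of dual vectors, each of which ranks all users by reweighted relevance. They compress this mixture by random subsampling and leave better compressors to future work.

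General convex geometry offers only limited improvements on subsampling. Approximate Carathéodory theorems give coordinatewise error of order $\sqrt{\log n/S}$ with $S$ components [1], which discrepancy methods improve to $\sqrt{\log(2n/S)/S}$ [11]. Geometric rates are known when the target has a ball around it inside the polytope, but they depend on the ratio of the diameter to the radius of that ball [4, 8]. The result closest to ours is due to Sidorov [13, Proposition 2.4]: a $d$-dimensional polytope is covered by its copies shrunk toward its vertices by the factor $d/(d+1)$. Here this gives the rate $(1-1/n)^S$, which stays bounded away from zero throughout the relevant range $S<n$.

In this paper, we show that the catalog size in this rate can be replaced by the size of a single user's largest tie. Ties of different users may overlap arbitrarily, even though each dual vector must resolve all of them consistently. We make the following contributions.

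1. **Sharp geometric compression.** With ties of size at most $b$, the worst-case itemwise loss of the best $S$-component mixture is $\Theta((1-1/b)^S)$ with absolute constants. The mixture weights can be fixed before seeing the market.
2. **Equal-weight rounding.** In every market, $S$ equally weighted dual vectors match each impact to within $1/S$ of its range on the optimal face. The welfare error is of order $1/S^2$.
3. **A dichotomy for exposure curves.** Without a bound on ties, the worst-case loss either tends to zero as $S$ grows or equals one for every $S$. One explicit ratio decides between the two cases, and it also gives the exact worst-case loss of a single dual vector.
4. **Polylogarithmic support for DCG.** Under untruncated discounted cumulative gain (DCG) exposure, $\mathcal O(\log^3(1/\varepsilon))$ dual vectors suffice for loss $\varepsilon$ in every market.

## 2 Setup and Tie Structure

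This section states the model of [12, 15] and describes the face of the impact polytope that contains the optimum. Inequalities between vectors are coordinatewise.

### 2.1 Impact-Based Fair Ranking and Dual Mixtures

A market has $m$ users, $n$ items, and relevance scores $r(u,i)\ge0$. Position $k$ has exposure $e(k)$, where $e(1)\ge e(2)\ge\cdots\ge0$ and $e(1)>0$. A top-$K$ display has $e(k)=0$ for $k>K$. A policy $X$ places item $i$ at position $k$ for user $u$ with probability $X_{u,i,k}$. Its impacts and welfare are

$$\mathrm{Imp}_i(X):=\sum_{u,k}e(k)\,r(u,i)\,X_{u,i,k},\qquad F_\eta(X):=\sum_i\log\big(\eta+\mathrm{Imp}_i(X)\big),\qquad \eta>0. \tag{2.1}$$

The feasible impact vectors form the impact polytope $\mathcal K$. By strict concavity, all maximizers $X^\star$ of $F_\eta$ have the same impact vector $y^\star$. The optimal dual vector is $\lambda_i^\star:=1/(\eta+y_i^\star)$.

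A dual vector $\lambda\in\mathbb R^n_{++}$ ranks the items for user $u$ in decreasing order of the scores $\lambda_i r(u,i)$. A *dual mixture* draws one of finitely many stored dual vectors according to fixed weights. We evaluate a policy by its *itemwise loss*

$$L(X):=\min\{\varepsilon\ge0 : \mathrm{Imp}_i(X)\ge(1-\varepsilon)y_i^\star\ \ \forall i\in[n]\}. \tag{2.2}$$

This quantity also controls welfare, since $F_\eta(X^\star)-F_\eta(X)\le-n\log(1-L(X))$.

For an interval $J$ of positions, let $\mu(J)$ be its mean exposure. Define

$$\kappa:=\sup_{k\ge1}\frac{\mu([k])}{e(k)}\in[1,\infty], \tag{2.3}$$

with $\kappa=\infty$ if some $e(k)$ is zero.

### 2.2 Tie Blocks and the Optimal Face

A *tie block* $\beta$ consists of a user $u$ and a maximal set $A_\beta$ of items with a common positive score $p_\beta=\lambda_i^\star r(u,i)$. These items occupy an interval $J_\beta$ of positions in that user's ranking. If $e$ is constant on $J_\beta$, their order does not affect impacts, and we split the block into singletons. In particular, ties entirely below a top-$K$ cutoff are ignored.

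The *tie size* of the market is the largest remaining $|A_\beta|$. It is at most $b$ whenever each user has at most $b$ items of positive relevance, as happens after candidate retrieval.

For $|A|=|J|$, let $Q(A,J)\subset\mathbb R^n$ be the convex hull of the vectors that vanish outside $A$ and permute $(e(k))_{k\in J}$ on $A$. A *block polytope* and its *center* are

$$Z=\sum_\beta p_\beta\,Q(A_\beta,J_\beta),\qquad c(Z):=\sum_\beta p_\beta\,\mu(J_\beta)\mathbf 1_{A_\beta}\in Z, \tag{2.4}$$

where the first sum is a Minkowski sum, each $p_\beta$ is positive, and each $J_\beta$ is an interval. The center corresponds to breaking ties uniformly at random. We say that $Z$ has *order* $b$ if $|A_\beta|\le b$ for all $\beta$.

**Proposition 2.1** (Block-polytope reduction)**.** *Let $Z$ be the block polytope formed by the tie blocks of a market, and let $\Lambda:=\mathrm{diag}(\lambda^\star)$. Then $x^\star:=\Lambda y^\star\in Z$. For every vertex $v$ of $Z$, some dual vector with no ties among positive scores has impact vector $\Lambda^{-1}v$.*

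It therefore suffices to approximate $x^\star$ by a few vertices of $Z$. The resulting mixtures do not depend on the server's tie-breaking rule.

## 3 Compression under Bounded Ties

We first show that one vertex can always take a $1/b$ share of the mixture. We then give a rounding step for the final components and combine the two. Appendix A contains the proofs. Throughout, $\rho:=1-1/b$.

### 3.1 Extracting One Component

**Lemma 3.1** (One-vertex extraction)**.** *Let $Z$ be a block polytope of order $b$, and let $x\in Z$. There are a vertex $v$ of $Z$ and a point $x'\in Z$ such that*

$$x=\tfrac1b\,v+\rho\,x'. \tag{3.1}$$

*If $\kappa<\infty$, the same vertex satisfies $x\le\kappa v$.*

The proof writes $x$ as a convex combination of centers of nested faces, all of which contain one vertex $v$. Within each block, the center is an average of at most $b$ cyclic shifts of the order used by $v$. The remainder is feasible because $Z$ is a Minkowski sum, so the shifts need not be consistent across users.

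### 3.2 Equal-Weight Rounding

Let $B_i:=\max_{z\in Z}z_i-\min_{z\in Z}z_i$. The next result needs no bound on ties.

**Proposition 3.2** (Equal-weight rounding)**.** *For every block polytope $Z$, point $x\in Z$, and $S\ge1$, there are $S$ vertices, possibly repeated, whose average $\hat x$ satisfies*

$$|\hat x_i-x_i|\le B_i/S\qquad\forall i\in[n]. \tag{3.2}$$

*For the polytope of Proposition 2.1, if $x=x^\star$ and $S\ge2\max_iB_i$, the corresponding dual mixture has welfare gap at most $S^{-2}\sum_iB_i^2$.*

We split $x$ into $S$ points whose unresolved ties form a forest and round along that forest. Rounding extreme points in this way is classical [3, 7], and related arguments are used for market equilibria [2, 9]. Here the rounded objects are whole clusters of overlapping ties, so that each component remains a single dual vector.

The subsampling bounds of [15, Proposition 3.5] scale as $\sqrt{\log n/S}$ for impacts and $\log n/S$ for welfare at an optimum. Their itemwise constants are taken over the input components, whereas $B_i$ is taken over the optimal face. Bound (3.2) is nearly tight even for unequal weights: with one user, $K=1$, and $S+1$ equally relevant items, some item is never shown and has error $B_i/(S+1)$.

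### 3.3 Geometric Compression

Repeated extraction leaves an error proportional to $B_i$. For an item that appears in many ties, this range can be far larger than $x_i^\star$. Algorithm 1 first moves the target slightly toward the center, which gives each item a reserve proportional to its range.

**Algorithm 1** Geometric compression

**Require:** Block polytope $Z$ of order $b$, target $x^\star\in Z$, budget $S\ge b$

1. Set $\varepsilon\leftarrow\rho^{S-b}$ and $x\leftarrow(1-\varepsilon)x^\star+\varepsilon\,c(Z)$.
2. For $s=1,\dots,S-b$, write $x=v/b+\rho x'$ by Lemma 3.1, store $v$ with weight $\rho^{s-1}/b$, and set $x\leftarrow x'$.
3. Round $x$ to $b$ vertices by Proposition 3.2 and store each with weight $\varepsilon/b$.
4. **Output** the dual vectors of the stored vertices, together with their weights.

**Theorem 3.3** (Geometric compression)**.** *Let $S\ge b\ge2$. Every market with tie size at most $b$ has a dual mixture $X$ with at most $S$ components such that*

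$$L(X)\le(1-1/b)^{S-b}\le4\,(1-1/b)^S. \tag{3.3}$$

For example, with tie size four, 32 dual vectors cost every item less than $0.04\%$ of its optimal impact. The next proposition shows that the rate cannot be improved, even by storing a separate ranking for every user in each component.

**Proposition 3.4** (Worst-case tightness)**.** *Let $b\ge2$, $S\ge1$, and $\varepsilon:=10^{-7}(1-1/b)^S$. There is a market with $K=1$, $n=bS$, and at most $b$ relevant items per user in which every mixture $X$ of at most $S$ deterministic policies has $L(X)>\varepsilon$. If $\eta\le1/b$, its welfare gap is at least $\varepsilon^2/8$.*

The market contains contested positions whose optimal shares lie at $S$ different scales. Serving the small shares at each scale limits how quickly the mixture weights can decay.

Together, the two results determine the worst-case support needed for loss $\varepsilon$:

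$$S=\frac{\log(1/\varepsilon)}{\log\big(b/(b-1)\big)}\pm\mathcal O(b). \tag{3.4}$$

One user with $K=1$ and $b$ equally relevant items also forces $S\ge b$. The support is therefore $\Theta(b\log(1/\varepsilon))$, uniformly over $b\ge2$ and $\varepsilon\le1/2$.

## 4 Compression under Arbitrary Ties

Coarse relevance scores can produce ties as large as the catalog. We now ask when the exposure curve alone guarantees a small support. Appendix B contains the proofs.

### 4.1 A Dichotomy for Exposure Curves

Fix an infinite exposure sequence, of which a market with $n$ items uses the first $n$ terms. Let $L_S(e)$ be the supremum, over all markets, of the smallest loss attainable with at most $S$ dual vectors.

**Theorem 4.1** (Exposure dichotomy)**.** *If $\kappa=\infty$, then $L_S(e)=1$ for every $S$. If $\kappa<\infty$, then*

$$L_1(e)=1-1/\kappa,\qquad L_S(e)\le\kappa\,(S-1)^{-1/(2\kappa)}\quad\forall S\ge2. \tag{4.1}$$

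For the upper bound, we round $S-1$ components so that each item is shortchanged in at most one of them. When $\kappa$ is finite, a single further dual vector of small weight compensates all items at once.

The ratio $\kappa$ is finite for $e(k)=k^{-\alpha}$ with $0\le\alpha<1$. It is infinite for reciprocal-rank exposure, geometric exposure, and every top-$K$ cutoff. For these three, some restriction on the market, such as the tie bound of Section 3, is unavoidable.

### 4.2 DCG Exposure

**Theorem 4.2** (Polylogarithmic support for DCG)**.** *If $e(k)=1/\log_2(k+1)$ for all $k\ge1$, then $L_1(e)\le3/8$. Moreover, for every $T\ge1$,*

$$L_{T+1}(e)\le T\,2^{-5T^{1/3}/16}+\exp\big(-T^{1/3}/17\big). \tag{4.2}$$

*Hence $\mathcal O(\log^3(1/\varepsilon))$ dual vectors achieve loss $\varepsilon\le1/2$ in every market.*

The first few positions of a long DCG block carry little of its exposure. Once they are fixed, the rest of the block is symmetric enough for one vertex to take a share that does not depend on the block length.

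## 5 Conclusion

We determined the worst-case trade-off between the support of a dual mixture and the impact that each item retains. With tie size $b$, the loss decays by the factor $1-1/b$ per component, and this rate is optimal. With unrestricted ties, catalog-independent support is possible exactly when no position falls arbitrarily far below the mean exposure of the positions up to it. Future work includes finding the exact rate for DCG and preserving envy measures along with impacts.

**Limitations.** The constructions start from the exact optimum and its tie blocks. We do not analyze running time or numerical precision, and we report no experiments on tie sizes in real data. The guarantees concern the users who define the market. Each stored dual vector still has $n$ entries. We do not claim that the rates in $S$ in Section 4 are tight.

## A Proofs for Bounded Ties

This appendix proves the results of Sections 2 and 3.

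We use the following description of faces. A vertex $z$ of $Q(A,J)$ maximizes a linear functional $d$ exactly when $d_i>d_j$ implies $z_i\ge z_j$ for $i,j\in A$. The face exposed by $d$ is therefore obtained by splitting $A$ into the level sets of $d$ and assigning them consecutive subintervals of $J$, in decreasing order of $d$. The face of a Minkowski sum exposed by $d$ is the sum of the faces exposed by $d$. Hence every face of a block polytope of order $b$ is again a block polytope of order $b$. Centers of faces refer to such a representation.

### A.1 Block-polytope reduction

*Proof of Proposition 2.1.* We have $\mathcal K=\sum_u\mathrm{diag}(r(u,\cdot))\,Q([n],[n])$. By first-order optimality, $y^\star$ lies on the face $\mathcal F$ of $\mathcal K$ exposed by $\lambda^\star$. For user $u$, this face corresponds to the face of $Q([n],[n])$ exposed by the scores $\lambda_i^\star r(u,i)$. Multiplication by $\Lambda\,\mathrm{diag}(r(u,\cdot))$ scales each tie block by $p_\beta$ and sends the coordinates of zero relevance to zero. Thus $\Lambda\mathcal F=Z$.

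If $v$ is a vertex of $Z$, then $\Lambda^{-1}v$ is a vertex of $\mathcal K$. Its normal cone is full-dimensional and contains $\lambda^\star$, so the interior of this cone meets $\mathbb R^n_{++}$ in a nonempty open set. Choose $\lambda$ in that set, outside the finitely many hyperplanes on which two positive scores of a user coincide. Sorting by $\lambda$ maximizes $\langle\lambda,\cdot\rangle$ over $\mathcal K$, and the unique maximizer is $\Lambda^{-1}v$. □

### A.2 One-vertex extraction

The first lemma is the usual argument behind barycentric subdivision.

**Lemma A.1** (Centers with a common vertex)**.** *For every $x\in Z$, there is a vertex $v$ of $Z$ such that $x$ is a convex combination of centers of faces containing $v$.*

*Proof.* We use induction on $\dim Z$. If $x=c(Z)$, which includes the case of dimension zero, any vertex works. Otherwise, follow the ray from $c(Z)$ through $x$ to its last point $z$ in $Z$. This point lies in a proper face, and induction on that face gives a vertex $v$ and a representation of $z$. The claim follows because $x$ lies between $c(Z)$ and $z$, and $v\in Z$. □

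**Lemma A.2** (Position of the center)**.** *If $Z$ has order $b$ and $z\in Z$, then $c(Z)\in z/b+\rho Z$. If $\kappa<\infty$, then also $c(Z)\le\kappa z$.*

*Proof.* Write $z=\sum_\beta p_\beta z_\beta$ with $z_\beta\in Q_\beta:=Q(A_\beta,J_\beta)$. The $|A_\beta|$ cyclic shifts of the coordinates of $z_\beta$ on $A_\beta$ lie in $Q_\beta$ and average to $\mu(J_\beta)\mathbf 1_{A_\beta}$. The identity shift has weight at least $1/b$, so

$$\mu(J_\beta)\mathbf 1_{A_\beta}\in z_\beta/b+\rho\,Q_\beta. \tag{A.1}$$

If $k$ is the last position of $J_\beta$, then $\mu(J_\beta)\le\mu([k])\le\kappa e(k)$ and $z_\beta\ge e(k)\mathbf 1_{A_\beta}$. Multiplying by $p_\beta$ and summing proves both claims. □

*Proof of Lemma 3.1.* Take $v$ from Lemma A.1. For every face $Z'$ containing $v$, Lemma A.2 gives $c(Z')\in v/b+\rho Z'\subseteq v/b+\rho Z$. When $\kappa<\infty$, it also gives $c(Z')\le\kappa v$. Both conditions are preserved by convex combinations. □

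### A.3 Equal-weight rounding

**Lemma A.3** (Forest rounding)**.** *For $x\in Z$ and $q\ge1$, there are points $x^1,\dots,x^q\in Z$ with average $x$ that have the following two properties.*

*(i) There are vertices $v^1,\dots,v^q$ with $|\sum_s(v_i^s-x_i^s)|\le B_i$ for all $i$.*

*(ii) There are vertices $\tilde v^1,\dots,\tilde v^q$ and disjoint sets $D_1,\dots,D_q\subseteq[n]$ with $\tilde v_i^s\ge x_i^s$ whenever $i\notin D_s$.*

*Proof.* Choose an extreme point $(x^1,\dots,x^q)$ of the nonempty polytope $\{(z^1,\dots,z^q)\in Z^q:\sum_sz^s=qx\}$. Let $Z_s$ be the face of $Z$ with $x^s$ in its relative interior.

Call a block of $Z_s$ active if its polytope is not a point. The *clusters* of $Z_s$ are the item sets of the connected components formed by its overlapping active blocks. Distinct clusters use disjoint coordinates. Hence $Z_s$ is a Cartesian product with one factor per cluster and all other coordinates fixed.

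If $i$ and $j$ share an active block, swapping two unequal exposures between them shows that $\mathbf 1_{\{i\}}-\mathbf 1_{\{j\}}$ is parallel to $Z_s$. By connectivity, the same holds for any two items of a cluster.

Form the bipartite graph that joins item $i$ to the pair $(s,C)$ whenever $C$ is a cluster of $Z_s$ containing $i$. Suppose it has a cycle $i_1,(s_1,C_1),i_2,\dots,(s_\ell,C_\ell),i_{\ell+1}=i_1$, and set

$$d^s:=\sum_{t:\,s_t=s}\big(\mathbf 1_{\{i_t\}}-\mathbf 1_{\{i_{t+1}\}}\big). \tag{A.2}$$

Then $\sum_sd^s=0$. Some $d^s$ is nonzero, because clusters with the same index $s$ are disjoint. For small $\zeta>0$, we have $x^s\pm\zeta d^s\in Z_s$ for all $s$, which contradicts extremality. The graph is therefore a forest.

Root each tree at an item. Every cluster then has a parent item, and every item has at most one parent cluster. Choosing a vertex of each cluster's factor yields a vertex of each $Z_s$, and hence of $Z$.

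For (i), process the items from the roots downward. When item $i$ is reached, only its parent cluster has contributed to $\sum_s(v_i^s-x_i^s)$, so the accumulated error lies in $[-B_i,B_i]$. Visit the child clusters of $i$ in turn. Choose a vertex that maximizes coordinate $i$ if the accumulated error is negative, and one that minimizes it otherwise. The increment lies in $[0,B_i]$ in the first case and in $[-B_i,0]$ in the second, so the error stays in $[-B_i,B_i]$. No later choice affects item $i$.

For (ii), choose in every cluster a vertex that maximizes the coordinate of its parent item. Let $D_s$ consist of the items whose parent is a cluster of $Z_s$. These sets are disjoint. If $i\notin D_s$, then coordinate $i$ is either fixed on $Z_s$ or maximized over it. □

*Proof of Proposition 3.2.* Lemma A.3(i) with $q=S$ gives (3.2). For $x=x^\star$, put $\xi:=\hat x-x^\star$, so that the welfare gap is $-\sum_i\log(1+\xi_i)$. All points of $Z$ have the same coordinate sum, so $\sum_i\xi_i=0$. Since $|\xi_i|\le1/2$, we have $\log(1+\xi_i)\ge\xi_i-\xi_i^2$. The gap is thus at most $\sum_i\xi_i^2\le S^{-2}\sum_iB_i^2$. □

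### A.4 Geometric compression

*Proof of Theorem 3.3.* The weights in Algorithm 1 sum to one. Let $v^s$ be the vertices extracted in step 2, and let $z\in Z$ be the point that remains. Then

$$(1-\varepsilon)x^\star+\varepsilon\,c(Z)=\sum_{s=1}^{S-b}\frac{\rho^{s-1}}b\,v^s+\varepsilon z. \tag{A.3}$$

Step 3 replaces $z$ by a point whose $i$-th coordinate is at least $z_i-B_i/b$. The output point $\hat x$ therefore satisfies

$$\hat x_i\ge(1-\varepsilon)x_i^\star+\varepsilon\big(c_i(Z)-B_i/b\big). \tag{A.4}$$

Apply Lemma A.2 to a point of $Z$ that maximizes coordinate $i$. Since $Z\subseteq\mathbb R^n_+$, this gives $c_i(Z)\ge B_i/b$. Thus $\hat x\ge(1-\varepsilon)x^\star$, and Proposition 2.1 converts the vertices into dual vectors. Finally, $\rho^{-b}\le4$ for $b\ge2$. □

### A.5 Tightness of the geometric rate

*Proof of Proposition 3.4.* **Scales.** Set $H_0:=1/2$. For $s\in[S]$, define

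$$a_s:=\frac{\rho^{(S-s)/3}}{100},\qquad h_s:=\frac{H_{s-1}}{b(1-4a_s)},\qquad H_s:=H_{s-1}-h_s. \tag{A.5}$$

Since $1/(1-4a_s)\le1+8a_s$ and $\rho\ge1/2$, we have $H_s\ge\rho(1-16a_s/b)H_{s-1}$. The inequality $\rho^{1/3}\le1-1/(3b)$ gives $\sum_sa_s\le3b/100$. Hence $H_s\ge\frac12\rho^s(1-0.48)$, and

$$H_s\ge\rho^s/4>0,\qquad 0<h_s<1/b,\qquad a_s^3\,b\,h_s\ge a_s^3H_{s-1}\ge\varepsilon. \tag{A.6}$$

**Market.** Let $K=1$ and $e(1)=1$. For each $s$, create a separate group of $b$ items. Call $j_s:=\lceil a_sb\rceil\le b-1$ of them large and the others small. Assign the share $t_s:=(1-a_s)h_s$ to each small item and the share $(1-(b-j_s)t_s)/j_s$ to each large item. These shares lie in $[0,1/j_s]$ and sum to one.

The group has one shared user, with relevance one for its $b$ items. Each item also has a private user, whose relevance for it is $1/j_s$ minus its share. All other relevance scores are zero.

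The impacts in group $s$ sum to at most $b/j_s$. Giving each item its private user and its share of the shared user yields impact $1/j_s$ for every item in the group. By strict concavity, these are the optimal impacts.

**Weights.** Suppose a mixture with weights $w_1\ge\dots\ge w_S\ge0$ has loss at most $\varepsilon$. Let $W_s:=\sum_{s'>s}w_{s'}$. We prove $W_s\ge H_s$ by induction, starting from $W_0=1\ge H_0$. If $w_s\le h_s$, the step is immediate. Assume that $w_s>h_s$, consider group $s$, and drop the subscript from $a,h,j,t$.

Each item must be shown to the shared user with probability at least its share minus $\varepsilon/j$. Call the excess over this requirement its surplus. Surpluses are nonnegative. By (A.6) and $j\ge ab$, they sum to at most $b\varepsilon/j\le a^2bh$.

A small item shown to the shared user in one of the first $s$ components has surplus greater than $h-t=ah$. There are therefore at most $ab$ such items. At least $b-j-ab\ge b-1-2ab$ small items remain. Each of them must receive probability at least $t-\varepsilon/j\ge(1-2a)h$ from the later components. Consequently,

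$$W_s\ge(b-1-2ab)(1-2a)h\ge(b-1-4ab)h=H_s. \tag{A.7}$$

The induction ends with $0=W_S\ge H_S>0$, a contradiction. Hence $L(X)>\varepsilon$.

**Welfare.** Put $\xi_i:=\lambda_i^\star(\mathrm{Imp}_i(X)-y_i^\star)$. First-order optimality gives $\sum_i\xi_i\le0$, so the welfare gap is at least $\sum_i(\xi_i-\log(1+\xi_i))$, a sum of nonnegative terms. If $\eta\le1/b$, then $\eta\le y_i^\star$ for all $i$, so some $\xi_i<-\varepsilon/2$. Its term is at least $\xi_i^2/2\ge\varepsilon^2/8$. □

## B Proofs for Arbitrary Ties

This appendix proves the results of Section 4.

For $J=\{a+1,\dots,a+\ell\}$ and $0\le t\le\ell$, let $E_J(t):=\int_0^te(a+\lceil\tau\rceil)\,d\tau$. This is the concave, nondecreasing interpolation of cumulative exposure on $J$. For a vector $z$, write $z(U):=\sum_{i\in U}z_i$.

We use three standard facts. For a submodular function $f$ with $f(\emptyset)=0$, let $\mathcal B(f):=\{z: z(U)\le f(U)\ \forall U,\ z([n])=f([n])\}$.

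- $Q(A,J)=\mathcal B(f)$ for $f(U)=E_J(|U\cap A|)$ [10].
- $\mathcal B(f+g)=\mathcal B(f)+\mathcal B(g)$ [5].
- If $d(U)\le f(U)$ for all $U$, then $d\le z$ for some $z\in\mathcal B(f)$ [5].

In particular, $Z=\mathcal B(f)$ with $f(U):=\sum_\beta p_\beta E_{J_\beta}(|U\cap A_\beta|)$.

### B.1 Exposure dichotomy

**Lemma B.1** (Exposure of a short prefix)**.** *If $\kappa<\infty$, then $E_J(\delta t)\le\delta^{1/(2\kappa)}E_J(t)$ for all $0<\delta\le1$ and $0\le t\le|J|$.*

*Proof.* Let $\tau>0$ and $k:=a+\lceil\tau\rceil$. If $\tau\le1$, then $E_J(\tau)=\tau e(k)$. Otherwise, $E_J(\tau)\le\lceil\tau\rceil\mu([k])\le2\tau\kappa e(k)$. Thus $(\log E_J)'(\tau)\ge1/(2\kappa\tau)$ at all nonintegers $\tau$. For $t>0$, integrate from $\delta t$ to $t$. The case $t=0$ is trivial. □

*Proof of Theorem 4.1.* Suppose first that $\kappa=\infty$. Take one user and $n=Sk+1$ items of relevance one. Every optimal impact equals $\mu([n])\ge\mu([k])/(S+1)$. In any mixture of $S$ rankings, some item never enters the first $k$ positions and has impact at most $e(k)$. The loss is therefore at least $1-(S+1)e(k)/\mu([k])$, whose supremum over $k$ is one.

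Now let $\kappa<\infty$. Lemma 3.1 gives a vertex $v\ge x^\star/\kappa$, so $L_1(e)\le1-1/\kappa$. With one user and $k$ items of relevance one, the last item of any ranking retains the fraction $e(k)/\mu([k])$. Taking the infimum over $k$ proves equality.

For $S\ge2$, set $q:=S-1$ and $\omega:=q^{-1/(2\kappa)}$, and apply Lemma A.3(ii) to $x^\star$. Define $d_i:=x_i^s/q$ if $i\in D_s$, and $d_i:=0$ if $i$ lies in no $D_s$. The average $\bar v$ of the vertices $\tilde v^s$ satisfies $\bar v\ge x^\star-d$. For every $U\subseteq[n]$,

$$d(U)\le\frac1q\sum_sf(U\cap D_s)\le\sum_\beta p_\beta E_{J_\beta}\!\Big(\frac{|U\cap A_\beta|}q\Big)\le\omega f(U). \tag{B.1}$$

The first inequality uses $x^s\in\mathcal B(f)$. The second uses concavity, monotonicity, and the disjointness of the sets $D_s$. The third is Lemma B.1.

Hence $d\le\omega z$ for some $z\in Z$, and Lemma 3.1 gives a vertex $v$ with $z\le\kappa v$. It follows that

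$$\frac{\bar v+\kappa\omega\,v}{1+\kappa\omega}\ge\frac{x^\star}{1+\kappa\omega}\ge(1-\kappa\omega)x^\star. \tag{B.2}$$

The left side is a convex combination of at most $S$ vertices, so Proposition 2.1 completes the proof. □

### B.2 DCG exposure

From now on, $e(k)=1/\log_2(k+1)$.

**Lemma B.2** (DCG ratio)**.** $\kappa\le8/5$.

*Proof.* For $k=1,\dots,11$, the ratios $\mu([k])/e(k)$, rounded to two decimals, are $1.00$, $1.29$, $1.42$, $1.49$, $1.52$, $1.55$, $1.56$, $1.57$, $1.57$, $1.57$, and $1.57$. For $k\ge11$,

$$k\Big(\frac{e(k)}{e(k+1)}-1\Big)\le\frac{k}{(k+1)\ln(k+1)}\le\frac38. \tag{B.3}$$

By induction, $\sum_{j\le k+1}e(j)\le\frac85\big(k+\frac38\big)e(k+1)+e(k+1)=\frac85(k+1)e(k+1)$. □

Fix $\delta\in(0,1/2]$ and define

$$\theta:=\frac1{4(1+\log_2(1/\delta))^2},\qquad\gamma:=\frac\theta{1+\theta},\qquad\omega:=\delta^{5/16}. \tag{B.4}$$

The next lemma replaces (A.1) on intervals whose endpoints are within a factor $1/\delta$.

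**Lemma B.3** (Centers of trimmed blocks)**.** *Let $J=\{k_0,\dots,k_1\}$ with $k_0\ge\delta k_1$. Then $\mu(J)\mathbf 1_A\in\gamma z+(1-\gamma)Q(A,J)$ for every $z\in Q(A,J)$.*

*Proof.* We may assume $\ell:=|J|\ge2$. Let $\Delta:=e(k_0)-e(k_1)$, and let $g$ be the smallest difference between consecutive exposures in $J$. Put $t_0:=k_0+1\ge2$, $t_1:=k_1+1$, and $R:=t_1/t_0\le1/\delta$. Then $\Delta=\ln2\cdot\ln R/(\ln t_0\ln t_1)$, and the mean value theorem gives $g\ge\ln2/(t_1\ln^2t_1)$. Since $\ell\ge t_1-t_0$,

$$\frac{\Delta}{g\ell}\le\frac{\ln R}{1-1/R}\cdot\frac{\ln t_1}{\ln t_0}\le(1+\ln R)(1+\log_2R)\le\frac1{4\theta}. \tag{B.5}$$

Write $e_1\ge\dots\ge e_\ell$ for the exposures in $J$ and $\mu:=\mu(J)$. For each integer $0\le j\le\ell$,

$$E_J(j)-j\mu=\frac1\ell\sum_{k\le j<k'}(e_k-e_{k'})\ge\frac{g\,j(\ell-j)}2\ge\theta\Delta\min(j,\ell-j). \tag{B.6}$$

The vector $\mu\mathbf 1_A-z$ has sum zero and entries of magnitude at most $\Delta$. Any $j$ of its entries on $A$ therefore sum to at most $\Delta\min(j,\ell-j)$. By (B.6) and the inequality description of $Q(A,J)$, the point $z':=\mu\mathbf 1_A+\theta(\mu\mathbf 1_A-z)$ lies in $Q(A,J)$. Finally, $\mu\mathbf 1_A=\gamma z+(1-\gamma)z'$. □

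**Lemma B.4** (Approximate extraction)**.** *For every $x\in Z$, there are a vertex $v$ and a point $x'\in Z$ such that $(1-\omega)x\le\gamma v+(1-\gamma)x'$.*

*Proof.* Take $v$ from Lemma A.1. By convexity, it suffices to treat $x=c(Z')$ for a face $Z'$ containing $v$. The vertex $v$ is a sum of vertices of the summands of $Z'$, so it arises from an assignment of items to positions in each block.

In each block with positions $J=\{a+1,\dots,a+\ell\}$, fix the first $h:=\lfloor\delta\ell\rfloor$ items of this assignment as singletons. Keep the others as one block on $J'=\{a+h+1,\dots,a+\ell\}$. This defines a block polytope $Z''$ with $v\in Z''\subseteq Z'$.

Each fixed item has exposure at least $\mu(J')$. Lemmas B.1 and B.2 give

$$\mu(J')\ge\frac{E_J(\ell)-E_J(h)}\ell\ge(1-\omega)\mu(J). \tag{B.7}$$

Hence $c(Z'')\ge(1-\omega)c(Z')$. Since $a+h+1\ge\delta(a+\ell)$, Lemma B.3 applies to every block of $Z''$. Summing over the blocks gives $c(Z'')\in\gamma v+(1-\gamma)Z$. □

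*Proof of Theorem 4.2.* The bound on $L_1(e)$ follows from Theorem 4.1 and Lemma B.2. For (4.2), apply Lemma B.4 successively $T$ times, starting from $x^\star$. Then use Lemma 3.1 to bound the remaining point by $\kappa v^{T+1}$ for a vertex $v^{T+1}$. This gives

$$(1-\omega)^Tx^\star\le\sum_{s=1}^T\gamma(1-\gamma)^{s-1}v^s+\kappa(1-\gamma)^Tv^{T+1}. \tag{B.8}$$

The weights on the right sum to at most $1+(1-\gamma)^T$. Normalizing them yields a dual mixture with loss at most $T\omega+(1-\gamma)^T$. Choose $\delta:=2^{-T^{1/3}}$. Then $\omega=2^{-5T^{1/3}/16}$ and $\gamma\ge1/(17T^{2/3})$, which proves (4.2). □
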